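\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assum}[theorem]{Assumption}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{A Short Proof of the Performance Bound for an Amended Data-Driven Distributionally Robust MPC, with Counterexamples to the Original Statement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the cost decrease and the average performance bound that Mark and Liu stated for a data-driven distributionally robust model predictive controller. For the controller as published, both are false. We amend it in two places: the terminal gain acts on the mismatch between measured and nominal state, in the input and in the cost, and one family of convex terminal constraints is added. For the amended controller we give a short proof of both bounds with the original constants, reading the limit as an upper limit. We assume sub-Gaussian disturbances, the original terminal ingredients and initial feasibility. The proof needs no change of parameterization, no covariance recursion and no matrix concentration inequality. Two examples, both checkable by hand, show how the published scheme fails.
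\end{abstract}

\section{Introduction}
Stochastic model predictive control (MPC) minimizes an expected cost subject to chance constraints, and its usual performance certificate is a bound on the long-run average stage cost \cite{KC}. When the disturbance covariance is known only through samples, one can guard against all distributions in a moment-based ambiguity set \cite{DY}. The result is distributionally robust MPC (DR-MPC).

Mark and Liu \cite{ML} combine such a set with simplified affine disturbance feedback (SADF) \cite{ZO} and an interpolated initial state \cite{KZ,SA22}. Their main result \cite[Thm.~IV.2]{ML} asserts an expected cost decrease and, with confidence $1-\beta$, an average cost bound. Its proof converts the policy into error feedback, shifts the gains, converts back, and propagates state and input covariances. The confidence level comes from a matrix concentration inequality \cite{HKZ}.

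\subsubsection*{Contribution}
We do not prove that theorem verbatim, because it is false. Under its hypotheses the closed loop can diverge exponentially in mean square, and the optimization problem can become infeasible after one step. We prove its two conclusions, with the same constants and with $\limsup$ for $\lim$, for an amended controller (Theorem~\ref{thm:main}). The hypotheses are those of \cite{ML}, with initial feasibility now referring to the amended problem. Two observations make the proof short.
\begin{enumerate}
\item The SADF matrices need not be shifted. If the candidate solution keeps them unchanged, the variance part of the cost cancels and only a deterministic quadratic form remains.
\item The bound depends on the disturbance covariance through one scalar, the mean of a nonnegative random variable. A one-sided Chernoff bound therefore suffices, and the sample size is independent of the dimension.
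\end{enumerate}
Remark~\ref{rem:fallback} and Proposition~\ref{prop:published} show what can be proved if the published feasible set or the published objective is retained.

The closest arguments are those of Hewing et al.\ \cite{HWZ} and K\"ohler and Zeilinger \cite[Prop.~5]{KZ}, for a fixed gain and known covariance; see also \cite{SA23}. Our amended cost and input are modeled on theirs, and the first observation reduces optimized SADF to their situation. Terminal conditions on the predicted variance appear in \cite{FGMS}. Bartos et al.\ \cite{BDSKZ} treat general disturbance feedback under Gaussian noise by means of reconditioning and a maximal admissible set. Their longer analysis also yields closed-loop chance constraint satisfaction, which we do not claim. The lower-tail estimate for nonnegative variables is that of Maurer \cite{Ma}. None of these results is assumed in our proofs.

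Section~\ref{sec:pre} fixes the setting and proves the sample bound. Section~\ref{sec:mpc} states the published and the amended controller, and Section~\ref{sec:theory} contains the closed-loop analysis. The counterexamples follow in Section~\ref{sec:ex}.

\section{Preliminaries}\label{sec:pre}
\subsection{Notation}
We write $\|x\|_Q^2=x^\top Qx$, and $x^{(j)}$ for the $j$th entry of $x$. Symmetric matrices are compared in the semidefinite order. A star and the subscript $t|k$ mark step $t$ of the optimal prediction at time $k$; we drop the star and $k$ when the time is clear.

\subsection{Problem setting}
The plant is
\begin{equation}\label{eq:sys}
x(k+1)=Ax(k)+Bu(k)+Ew(k),
\end{equation}
with measured state and given $x(0)$. The disturbances are i.i.d.\ with unknown law $\mu^*$, zero mean and covariance $\Sigma$. The stage cost is $\ell(x,u)=\|x\|_Q^2+\|u\|_R^2$ with $Q,R>0$. A gain $K$ and a matrix $P>0$ are given such that, with $A_K=A+BK$,
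\begin{equation}\label{eq:lyap}
\ell(x,Kx)+\|A_Kx\|_P^2\le\|x\|_P^2\quad\text{for all }x.
\end{equation}
We abbreviate
\[
b(S)=\tr(PESE^\top),
\]
so that $b(\Sigma)=\Ex_{\mu^*}\|Ew\|_P^2$. State and input constraints are written together as finitely many half-spaces $f_i^\top x+g_i^\top u\le1$, with probability levels $p_i\in(0,1)$.

\subsection{Data-driven ambiguity set}
The data are i.i.d.\ samples $\hat w^1,\dots,\hat w^{N_s}$ from $\mu^*$, independent of the disturbances in \eqref{eq:sys}. Put
\[
\hat\Sigma=\frac1{N_s}\sum_{j=1}^{N_s}\hat w^j(\hat w^j)^\top,\quad
\kappa_\beta=\frac1{1-\gamma},\quad W=\kappa_\beta\hat\Sigma .
\]
The ambiguity set $\mathcal P$ consists of the zero-mean laws with covariance at most $W$.

\begin{assum}\label{as:data}
For some $\sigma>0$ and all vectors $a$, we have $\Ex_{\mu^*}\exp(a^\top w)\le\exp(\sigma^2a^\top\Sigma a/2)$. Moreover, $\beta\in(0,1)$ and
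\begin{equation}\label{eq:gamma}
\sigma^2\sqrt{32\log(1/\beta)/N_s}\le\gamma<1 .
\end{equation}
\end{assum}

This covers the setting of \cite{ML}. There $\Sigma^{-1/2}w$ is sub-Gaussian with variance proxy $\sigma^2$, and
\[
\gamma=\frac{\sigma^2}{1-2\epsilon}\bigg(\sqrt{\frac{32L}{N_s}}+\frac{2L}{N_s}\bigg),
\]
where $\epsilon\in(0,\frac12)$, $L=n_w\log(1+2/\epsilon)+\log(4/\beta)$ and $n_w=\dim w$. The left inequality in \eqref{eq:gamma} is then evident. The right one is needed for $\kappa_\beta$ to be defined and positive, and securing it is the only purpose of the sample size condition \cite[(6)]{ML}.

\begin{proposition}\label{prop:data}
Under Assumption~\ref{as:data}, $b(\Sigma)\le\kappa_\beta b(\hat\Sigma)$ with probability at least $1-\beta$.
\end{proposition}
\begin{proof}
Let $X=a^\top w$ and $s^2=\sigma^2\Ex X^2$. If $s>0$, taking expectations in $(2X/s)^4/24\le\cosh(2X/s)$ gives $\Ex X^4\le\frac32\exp(2)s^4\le16s^4$. Thus $(\Ex X^4)^{1/2}\le4\sigma^2\Ex X^2$, which also holds if $s=0$.

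We may assume $b(\Sigma)>0$. The variable $Y=\|Ew\|_P^2/b(\Sigma)$ has mean one and is a sum of such squares $X^2$. The triangle inequality in $L^2$ gives $\Ex Y^2\le16\sigma^4$. Since $\exp(-y)\le1-y+y^2/2$ for $y\ge0$,
\[
\Ex\exp(-\theta Y)\le\exp(-\theta+8\sigma^4\theta^2),\qquad\theta\ge0 .
\]
The sample mean of $Y$ is $b(\hat\Sigma)/b(\Sigma)$. By Markov's inequality with $\theta=\gamma/(16\sigma^4)$, it falls below $1-\gamma$ with probability at most
\[
\exp\big(N_s(8\sigma^4\theta^2-\theta\gamma)\big)=\exp\Big(-\frac{N_s\gamma^2}{32\sigma^4}\Big)\le\beta.\qedhere
\]
\end{proof}

\begin{remark}
For $\sigma=1$ and $\beta=0.05$, condition \eqref{eq:gamma} can be met with $96$ samples in any dimension, against the $516$ reported in \cite{ML} for $n_w=2$. The saving concerns the performance bound only. Proposition~\ref{prop:data} does not assert $\mu^*\in\mathcal P$, on which the chance constraints rely.
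\end{remark}

\section{Distributionally Robust MPC}\label{sec:mpc}
\subsection{Control parameterization}
Over a horizon $N$, the nominal prediction obeys
\begin{equation}\label{eq:nom}
z_{t+1}=Az_t+Bv_t,\qquad 0\le t<N .
\end{equation}
SADF adds $\sum_{j=1}^tM_jw_{t-j}$ to the input $v_t$, where $M=(M_1,\dots,M_{N-1})$ is a decision variable and the $w_t$ are i.i.d.\ predicted disturbances. This adds $\sum_{j=1}^t\Phi_jw_{t-j}$ to the state, where $\Phi_1=E$ and $\Phi_{j+1}=A\Phi_j+BM_j$. We describe the nominal inputs by the usual offsets
\[
c=(c_0,\dots,c_{N-1}),\qquad c_t=v_t-Kz_t .
\]

\subsection{Distributionally robust chance constraints}
Let $\rho_i=\sqrt{p_i/(1-p_i)}$. Written stage by stage, the second order cone constraints \cite[(12), (13)]{ML} are
\begin{gather}
f_i^\top z_t+g_i^\top v_t+\tau_{i,t}(M)\le1,\qquad0\le t<N,\label{eq:cc}\\
\tau_{i,t}(M)=\rho_i\Big(\sum_{j=1}^t\|\Phi_j^\top f_i+M_j^\top g_i\|_W^2\Big)^{1/2}.\nonumber
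\end{gather}
For fixed $M$, the tightening $\tau_{i,t}(M)$ is nondecreasing in $t$.

\subsection{Distributionally robust cost function}
With $y_0=y$ and $y_{t+1}=A_Ky_t+Bc_t$, define
\[
V(y,c)=\|y_N\|_P^2+\sum_{t=0}^{N-1}\ell(y_t,Ky_t+c_t).
\]
This is a nonnegative quadratic form in the pair $(y,c)$. The published objective \cite[(16a)]{ML} is
\begin{equation}\label{eq:oldcost}
V(z_0,c)+J^v(M).
\end{equation}
Here $J^v(M)\ge0$ is the expected cost of the two disturbance sums above when the covariance is $W$. We only need that it is a fixed function of $M$.

Objective \eqref{eq:oldcost} ignores the mismatch $x(k)-z_0$. To account for it, start the prediction at $x(k)$ and add $KA_K^t(x(k)-z_0)$ to the input at step $t$. The worst-case expected cost given $x(k)$ is then
\begin{equation}\label{eq:newcost}
V(x(k),c)+J^v(M),
\end{equation}
which equals \eqref{eq:oldcost} when $z_0=x(k)$.

\subsection{Terminal constraints}
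The following is \cite[Assumption~III.1]{ML}, with each constraint carrying its own level $p_i$.
\begin{assum}\label{as:term}
The set $\mathbb Z_f$ satisfies $A_K\mathbb Z_f\subseteq\mathbb Z_f$ and, for all $i$,
\[
\alpha_i:=\sup_{z\in\mathbb Z_f}(f_i+K^\top g_i)^\top z\le1-\rho_i\|f_i+K^\top g_i\|_{\hat\Sigma_\infty},
\]
where $\hat\Sigma_\infty=A_K\hat\Sigma_\infty A_K^\top+EWE^\top$.
\end{assum}
This assumption leaves room for the tightening produced by $K$, whereas \eqref{eq:cc} involves the tightening produced by $M$. We close the gap with the second order cone constraints
\begin{equation}\label{eq:term}
\tau_{i,N-1}(M)\le1-\alpha_i\quad\text{for all }i .
\end{equation}
By Assumption~\ref{as:term} they hold for $M_j=KA_K^{j-1}E$, since then $\Phi_j=A_K^{j-1}E$ and $\sum_j\Phi_jW\Phi_j^\top\le\hat\Sigma_\infty$. Hence they exclude no plan that uses the fixed gain $K$.

\subsection{Initial condition}
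With $z^*_{1|-1}=x(0)$, the nominal initial state is
\begin{equation}\label{eq:init}
z_0=(1-\lambda)x(k)+\lambda z^*_{1|k-1},\qquad\lambda\in[0,1].
\end{equation}

\subsection{Optimization problem}
The \emph{published controller} \cite[(16)--(18)]{ML} minimizes \eqref{eq:oldcost} subject to \eqref{eq:nom}, \eqref{eq:cc}, \eqref{eq:init} and $z_N\in\mathbb Z_f$. It applies
\begin{equation}\label{eq:oldinput}
u(k)=v^*_{0|k}+K_k\big(x(k)-z^*_{0|k}\big),
\end{equation}
where $K_k$ is computed from the optimal $M$ by \cite[(17a)]{ML}.

The \emph{amended controller} solves
\begin{equation}\label{eq:mpc}
\begin{aligned}
\min_{z,v,M,\lambda}\quad&V(x(k),c)+J^v(M)\\
\text{s.t.}\quad&\eqref{eq:nom},\ \eqref{eq:cc},\ \eqref{eq:term},\ \eqref{eq:init},\ z_N\in\mathbb Z_f,
\end{aligned}
\end{equation}
and applies \eqref{eq:oldinput} with $K_k=K$, that is,
\begin{equation}\label{eq:input}
u(k)=Kx(k)+c^*_{0|k}.
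\end{equation}
As is implicit in \cite{ML}, minima of feasible problems are taken to be attained and minimizers to be chosen measurably.

\section{Theoretical properties}\label{sec:theory}
\subsection{Recursive feasibility}
Given the solution at time $k$, our \emph{candidate} at time $k+1$ has $\lambda=1$, the \emph{same} $M$, and the offsets
\[
c^+=(c_1,\dots,c_{N-1},0).
\]
\begin{proposition}\label{prop:feas}
Let Assumption~\ref{as:term} hold. If the solution at time $k$ satisfies the constraints of \eqref{eq:mpc}, then so does the candidate at time $k+1$, whatever the value of $x(k+1)$.
\end{proposition}
\begin{proof}
The candidate has nominal states $(z_1,\dots,z_N,A_Kz_N)$ and inputs $(v_1,\dots,v_{N-1},Kz_N)$. It satisfies \eqref{eq:cc} for $t<N-1$ because $\tau_{i,t}\le\tau_{i,t+1}$, and for $t=N-1$ by \eqref{eq:term} and $z_N\in\mathbb Z_f$. Finally $A_Kz_N\in\mathbb Z_f$, and \eqref{eq:term} involves only $M$.
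\end{proof}

\subsection{Convergence}
Let $J^*(k)$ be the optimal value at time $k$, and let $\mathcal F_k$ be the information available then, including the data. As in \cite{ML}, a subscript on the cost gives the time of conditioning. Thus $J_k^*(k)=J^*(k)$ and
\[
J_k^*(k+1)=\sup_{\mu\in\mathcal P}\Ex_{w(k)\sim\mu}\{J^*(k+1)\mid\mathcal F_k\}.
\]
The stage cost at time $k$ equals its own conditional expectation. Expectations under $\mu^*$ are taken with the data fixed.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:data} and~\ref{as:term} hold, and let the amended problem \eqref{eq:mpc} be feasible at $k=0$. Then, for every data set and every $k\ge0$, the closed loop \eqref{eq:sys}, \eqref{eq:input} satisfies
\begin{multline}\label{eq:decrease}
J_k^*(k+1)-J_k^*(k)\\
\le-\ell(x(k),u(k))+\kappa_\beta\tr(PE\hat\Sigma E^\top).
\end{multline}
With probability at least $1-\beta$ over the data,
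\begin{multline}\label{eq:average}
\limsup_{T\to\infty}\frac1T\sum_{k=0}^{T-1}\Ex_{\mu^*}\ell(x(k),u(k))\\
\le\kappa_\beta\tr(PE\hat\Sigma E^\top).
\end{multline}
\end{theorem}
\begin{proof}
For all $y$ and $c$,
\begin{align}
V(A_Ky+Bc_0,c^+)&\le V(y,c)-\ell(y,Ky+c_0),\label{eq:shift}\\
V(y,0)&\le\|y\|_P^2.\label{eq:free}
\end{align}
Indeed, after common terms are cancelled, \eqref{eq:shift} is \eqref{eq:lyap} at $y_N$. Summing \eqref{eq:lyap} along $y_t=A_K^ty$ gives \eqref{eq:free}.

Let $(c,M)$ be optimal at time $k$ and put $m=A_Kx(k)+Bc_0$, so that $x(k+1)=m+Ew(k)$. By Proposition~\ref{prop:feas},
\begin{equation}\label{eq:compare}
J^*(k+1)\le V(m+Ew(k),c^+)+J^v(M).
\end{equation}
As $V$ is a quadratic form, the first term on the right is $V(m,c^+)+V(Ew(k),0)$ plus a term linear in $w(k)$. So if $w(k)$ has any law with zero mean and covariance $S$, then \eqref{eq:shift} and \eqref{eq:free} give
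\begin{equation}\label{eq:step}
\Ex\{J^*(k+1)\mid\mathcal F_k\}+\ell(x(k),u(k))\le J^*(k)+b(S).
\end{equation}
On $\mathcal P$ we have $b(S)\le\kappa_\beta b(\hat\Sigma)$, which proves \eqref{eq:decrease}.

Now use \eqref{eq:step} with $\mu^*$, take expectations and sum. All terms are nonnegative, and they are finite by induction. Hence
\[
\sum_{k=0}^{T-1}\Ex_{\mu^*}\ell(x(k),u(k))\le J^*(0)+T\,b(\Sigma).
\]
Divide by $T$ and apply Proposition~\ref{prop:data}.
\end{proof}

The bound in \cite{ML} is written with a limit whose existence is not established there; \eqref{eq:average} bounds that limit whenever it exists. A penalty $\eta\lambda^2$ in the objective, with $\eta\ge0$, adds $\eta$ to the right side of \eqref{eq:compare} and hence to both bounds.

\begin{remark}\label{rem:fallback}
Constraint \eqref{eq:term} may exclude initial states that are feasible in \cite{ML}. To keep all of them, drop \eqref{eq:term} and use the candidate whenever the problem is infeasible or the candidate is cheaper than its optimum. Let $J^*(k)$ be the cost \eqref{eq:newcost} of the plan used. Then \eqref{eq:compare} holds by construction, and the same proof gives \eqref{eq:decrease} and \eqref{eq:average}. The price is that the plan used may violate \eqref{eq:cc}.
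\end{remark}

For the average bound, the published objective can be kept. So can the published gain, provided it is replaced by $K$ whenever it fails \eqref{eq:lyap}. The argument separates nominal state and error, as in tube MPC \cite{MSR}.

\begin{proposition}\label{prop:published}
Under the hypotheses of Theorem~\ref{thm:main}, replace the objective of \eqref{eq:mpc} by \eqref{eq:oldcost}. Apply \eqref{eq:oldinput} with any $\mathcal F_k$-measurable gains $K_k$ that satisfy \eqref{eq:lyap} in place of $K$. Then \eqref{eq:decrease} holds whenever $\lambda_k^*=0$, and \eqref{eq:average} holds with probability at least $1-\beta$.
\end{proposition}
\begin{proof}
Proposition~\ref{prop:feas} and \eqref{eq:shift} give, for every value of $w(k)$,
\[
J^*(k+1)\le J^*(k)-\ell(z^*_{0|k},v^*_{0|k}).
\]
This proves the first claim and shows that $\sum_k\ell(z^*_{0|k},v^*_{0|k})\le J^*(0)$. The error $e_k=x(k)-z^*_{0|k}$ satisfies $e_0=0$ and
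\[
e_{k+1}=\lambda^*_{k+1}\big((A+BK_k)e_k+Ew(k)\big).
\]
Bounding $\lambda^*_{k+1}$ by one before taking expectations, we get
\[
\Ex_{\mu^*}\big\{\|e_{k+1}\|_P^2+\ell(e_k,K_ke_k)\big\}\le\Ex_{\mu^*}\|e_k\|_P^2+b(\Sigma).
\]
Hence $\sum_{k<T}\Ex_{\mu^*}\ell(e_k,K_ke_k)\le Tb(\Sigma)$. By the triangle inequality in $L^2$,
\[
\sum_{k<T}\Ex_{\mu^*}\ell(x(k),u(k))\le\Big(\sqrt{J^*(0)}+\sqrt{Tb(\Sigma)}\Big)^2 .
\]
Divide by $T$ and apply Proposition~\ref{prop:data}.
\end{proof}

\section{Numerical examples}\label{sec:ex}
Both examples are exact and satisfy the hypotheses of \cite[Thm.~IV.2]{ML} for all sufficiently large $N_s$. The disturbances are scaled independent fair signs, so $\sigma=1$ and $\kappa_\beta$ does not depend on the scaling. All levels are $p_i=1/2$, so $\rho_i=1$. The examples concern the optimization problem as printed. The proof in \cite{ML} refers to an initial state covariance, but that problem contains none.

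\subsubsection{Failure of both published bounds}
Take $N=2$, $x(0)=0$, $E=I$, $Q=3I$, $R=1$, $K=[-2\ \ 0]$ and
\[
A=\begin{bmatrix}2&0\\0&-\frac12\end{bmatrix},\quad
B=\begin{bmatrix}1\\1\end{bmatrix},\quad
P=\begin{bmatrix}23&4\\4&4\end{bmatrix}.
\]
Then \eqref{eq:lyap} holds with equality. Let $w=(\xi_1,72\xi_2)^\top$ with independent signs $\xi_1,\xi_2$. Always $W_{11}=\kappa_\beta$. Also $W>0$ unless $\xi_1\xi_2$ is the same in all samples, which has probability $2^{1-N_s}$. Assume $W>0$.

Impose $\pm u\le3\sqrt{\kappa_\beta}$ and let $\mathbb Z_f=\{z:|z^{(1)}|\le\sqrt{\kappa_\beta}/2\}$. The first row of $A_K$ vanishes, so $\mathbb Z_f$ is invariant and $K\hat\Sigma_\infty K^\top=4\kappa_\beta$. Since $|Kz|\le\sqrt{\kappa_\beta}$ on $\mathbb Z_f$, Assumption~\ref{as:term} holds.

Here $M=M_1$ is a row vector. Up to an additive constant, $J^v(M)$ equals
\[
MWM^\top+\tr\big(P(A+BM)W(A+BM)^\top\big).
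\]
Using $R+B^\top PB=36$ and $B^\top PA=[54\ \ {-4}]$, we obtain
\[
J^v(M)=36\|(M-G)^\top\|_W^2+\text{const},\quad G=\big[-\tfrac32\ \ \tfrac19\big].
\]
Every sample has $|G\hat w^j|\ge8-\frac32$, so $\|G^\top\|_W>6\sqrt{\kappa_\beta}$.

Suppose $z^*_{1|k-1}=0$, as is true at $k=0$. Constraint \eqref{eq:cc} forces $\|M^\top\|_W\le3\sqrt{\kappa_\beta}$. Each such $M$ is feasible together with $z=0$, $v=0$, which is the only nominal trajectory of zero cost. The published problem therefore selects $z=0$, $v=0$ and the projection of $G$ onto this ball,
\[
M^*=\theta G,\qquad\theta=3\sqrt{\kappa_\beta}/\|G^\top\|_W<\tfrac12 .
\]
By induction this happens at every $k$, so $J^*(k)$ is constant.

Formula \cite[(17a)]{ML} returns the block gain matrix $\left[\begin{smallmatrix}0&0&0\\0&M^*&0\end{smallmatrix}\right]$, and \cite{ML} denotes both of its diagonal blocks by $K_{0|k}$. Whichever is meant, $u(k)=\vartheta Gx(k)$ with $\vartheta\in\{0,\theta\}$. Now
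\[
\det(I-A-\vartheta BG)=-\tfrac32+\tfrac{85}{36}\vartheta<0,
\]
so $A+\vartheta BG$ has a real eigenvalue $\nu>1$. For a corresponding left eigenvector $q$,
\[
\Ex_{\mu^*}\big(q^\top x(k)\big)^2=q^\top\Sigma q\sum_{j=0}^{k-1}\nu^{2j},\qquad q^\top\Sigma q>0 .
\]
The expected stage cost thus grows exponentially while $J^*$ stays constant. With probability at least $1-2^{1-N_s}$, the published controller violates \eqref{eq:decrease} and has infinite average cost.

Adding \eqref{eq:term} alone does not help, as it only reduces $\theta$. Setting $K_k=K$ as well restores \eqref{eq:average} by Proposition~\ref{prop:published}, but it does not restore \eqref{eq:decrease} at all times. In that case $u=Kx$, and $x^{(2)}(2)=2+36+72=110$ with probability $1/8$. The stage cost is then at least $36300$, whereas $J^*$ is constant and $b(\hat\Sigma)\le23+8\cdot72+4\cdot72^2=21335$. This contradicts \eqref{eq:decrease} once $\kappa_\beta\le3/2$, which is why Theorem~\ref{thm:main} uses the objective \eqref{eq:newcost}.

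\subsubsection{Loss of feasibility}
Let $\delta_1,\dots,\delta_4$ be the unit vectors of $\mathbb R^4$. Define $A$ by $A\delta_1=0$ and $A\delta_{j+1}=\delta_j$, and take
\[
B=\delta_1,\quad E=\delta_2,\quad K=-\delta_2^\top,\quad x(0)=\delta_4,\quad N=3 .
\]
Since $A_K$ is nilpotent, \eqref{eq:lyap} has a solution $P$ for any $Q,R>0$. Let $w=\pm\kappa_\beta^{-1/2}$, so that $W=1$ for every data set. Impose $x^{(1)}\le\frac12$ and $u\ge-1$. As $A_KE=0$, we have $\hat\Sigma_\infty=\delta_2\delta_2^\top$, and $\mathbb Z_f=\{0\}$ satisfies Assumption~\ref{as:term}.

At $k=0$ the published problem is feasible with $M=0$, $v=(0,-1,-1)$ and $z=(\delta_4,\delta_3,\delta_2-\delta_1,0)$.

At $k=1$, both $x(1)$ and $z^*_{1|0}$ have third entry $1$, whatever the first input and disturbance were. Hence $z_2^{(1)}=1+v_1$ for every $\lambda$. Since $\Phi_2=(1+M_1)\delta_1$, the input constraint at $t=1$ and the state constraint at $t=2$ read
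\[
|M_1|\le1+v_1,\qquad1+v_1+|1+M_1|\le\tfrac12 .
\]
Together they give $1\le|M_1|+|1+M_1|\le\frac12$, which is impossible. Thus \cite[Prop.~IV.1]{ML} fails, and no change of objective or applied gain can repair it.

\section{Conclusion}
The performance theorem of \cite{ML} does not hold for the published controller. Both of its bounds hold, with the average taken as an upper limit, once the terminal gain handles the initial mismatch and the optimized tightening is made compatible with the terminal set. The proof then consists of a candidate with unchanged feedback matrices, one expansion of a quadratic form and a scalar tail bound. Closed-loop chance constraint satisfaction for the amended scheme has not been addressed here.

\end{document}
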